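# Sharp lower bounds and exact vanishing of the cross-codifference for bidimensional AR(1) model with α-stable noise

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification:* Primary 62M10; Secondary 60G52.

**Abstract.** We study how fast the cross-codifference $\mathrm{CD}(X_1(t),X_2(t-h))$ can decay in a bidimensional AR(1) model with symmetric $\alpha$-stable noise, $1<\alpha<2$, and non-zero cross-covariation. For real eigenvalues $0<|\lambda_2|\le|\lambda_1|<1$ we find the smallest possible exponential rate, apart from one boundary case. The rate is $|\lambda_2|$ unless $\lambda_2=|\lambda_1|^\alpha$. At this resonance it is $\lambda_1^2$ when $\alpha$ exceeds a threshold, equal to $3/2$ for $\lambda_1>0$ and to $\sqrt2$ for $\lambda_1<0$. Below the threshold, and at the threshold if $\lambda_1>0$, we construct models whose cross-codifference is exactly zero for all $h\ge0$. For invertible coefficient matrices, vanishing at all integer lags forces the two components to be independent in dimension two, but not in dimension three.

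## 1. Introduction

Autoregressive models driven by $\alpha$-stable noise are a standard description of heavy-tailed data. Their variance is infinite, so their dependence structure is usually expressed through the codifference or the covariation [9]. For a single stable pair with $\alpha>1$, zero codifference does not imply independence [9, Section 2.10]. For a time series, however, one has the whole codifference function. It has been used to test serial independence [8] and to estimate autoregressive coefficients [2].

Several papers describe this function at large lags. Kokoszka and Taqqu [4] gave exponential upper bounds for ARMA models. Nowicka [6] studied the convergence of the ratio of codifference to covariation to $\alpha$, and periodic models were treated in [7]. The closest work is that of Grzesiek and Wyłomańska [3] on the bidimensional AR(1) model with real eigenvalues. They computed the leading terms of both cross-dependence measures and concluded that

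$$\frac{\mathrm{CD}(X_1(t),X_2(t-h))}{\mathrm{CV}(X_1(t),X_2(t-h))}\longrightarrow\alpha\qquad(h\to+\infty)$$

whenever the denominator is non-zero. Their argument needs the constant in the leading term to be non-zero, which is a stronger assumption. Section 5 shows that the conclusion can fail without it.

We ask which lower bounds on the cross-codifference hold for *every* symmetric $\alpha$-stable noise with $1<\alpha<2$. Theorem 4.5 gives the optimal exponential rate for non-zero real eigenvalues and non-zero cross-covariation, except when $\lambda_1<0$, $\lambda_2=|\lambda_1|^\alpha$ and $\alpha=\sqrt2$. In particular, for $\alpha\le3/2$ the above ratio can equal $0$ at every lag $h\ge0$. Theorem 4.6 shows, for invertible coefficient matrices, when a vanishing cross-codifference can hide dependence. We are not aware of earlier lower bounds or exactly vanishing examples of this kind.

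Sections 2 and 3 introduce the model and the measures of dependence. Section 4 states the lemmas and derives the theorems. Section 5 gives two explicit systems, and Section 6 contains conclusions. The lemmas of Section 4 are proved in the appendices.

## 2. AR(1) model with α-stable noise

Throughout, $1<\alpha<2$, $a^{\langle p\rangle}=|a|^p\operatorname{sign}(a)$, and $C$ is a constant that may change from line to line. A *form* is a linear functional on $\mathbb R^d$.

A measure $\Gamma$ on $\mathbb R^d$ with $\int|z|^\alpha d\Gamma<\infty$ defines a symmetric $\alpha$-stable vector $\mathbf Z$ by

$$\mathrm E\exp\{i\ell(\mathbf Z)\}=\exp\Big\{-\int|\ell|^\alpha\,d\Gamma\Big\}\quad\text{for all forms }\ell .$$

The usual spectral measure is obtained by mapping $|z|^\alpha\Gamma(dz)$ to the unit sphere through $z\mapsto z/|z|$ and symmetrizing. This preserves integrals of even $\alpha$-homogeneous functions. We identify measures, and compare them, after this normalization. The image of $\Gamma$ under a matrix $\Theta$ is written $\Theta\Gamma$.

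**Definition 2.1.** Let $\Theta$ be a real $d\times d$ matrix with spectral radius less than $1$. Let $\mathbf Z(t)$, $t\in\mathbb Z$, be independent symmetric $\alpha$-stable vectors with spectral measure $\Gamma$. The *$d$-dimensional model* is the stationary solution $\mathbf X(t)=\sum_{j\ge0}\Theta^j\mathbf Z(t-j)$ of

$$\mathbf X(t)=\Theta\mathbf X(t-1)+\mathbf Z(t).$$

An invertible linear image of a model is a model with the same eigenvalues. For $k\in\mathbb N$, the series $\{\mathbf X(kt)\}$ is a model with matrix $\Theta^k$.

**Lemma 2.2.** *The vector $\mathbf X(t)$ has spectral measure $\mu=\sum_{j\ge0}\Theta^j\Gamma$. Conversely, every spectral measure $\mu$ with $\mu\ge\Theta\mu$ arises in this way.*

*Proof.* Spectral measures of independent vectors add. For the converse, take $\Gamma=\mu-\Theta\mu$. The series telescopes, and $\int|\Theta^jz|^\alpha d\mu\to0$. ∎

## 3. Measures of dependence for AR(1) model with α-stable noise

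**Definition 3.1** ([9]). For forms $A,B$ put

$$\|A\|^\alpha=\int|A|^\alpha d\mu,\qquad [A,B]=\int AB^{\langle\alpha-1\rangle}d\mu,\qquad \tau(A,B)=\|A\|^\alpha+\|B\|^\alpha-\|B-A\|^\alpha .$$

Then $[A,B]$ is the *covariation* and $\tau(A,B)$ is the *codifference* of $A(\mathbf X(t))$ and $B(\mathbf X(t))$.

For $h\in\mathbb Z$ we abbreviate the cross-codifference and the cross-covariation as

$$\mathrm{CD}(h)=\mathrm{CD}(X_1(t),X_2(t-h)),\qquad \mathrm{CV}(h)=\mathrm{CV}(X_1(t),X_2(t-h)).$$

Exchanging the two components turns $\mathrm{CD}(h)$ into $\mathrm{CD}(-h)$.

We use the Taylor remainder $r(y,s)=|y-s|^\alpha-|y|^\alpha+\alpha sy^{\langle\alpha-1\rangle}$. The function $r(y,1)$ is continuous, non-negative, and asymptotic to $\binom\alpha2|y|^{\alpha-2}$ as $|y|\to\infty$. By homogeneity,

$$0\le r(y,s)\le C\min\{|s|^\alpha,\ s^2|y|^{\alpha-2}\}.\tag{1}$$

Let $P_1,P_2$ be the first two coordinate forms, and put

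$$A_h=P_1\Theta^h,\qquad B=P_2,\qquad \|A\|_*^\alpha=\int_{B\ne0}|A|^\alpha d\mu,\qquad R(A)=\int_{B\ne0}r(B,A)\,d\mu .$$

**Lemma 3.2.** *For $h\ge0$ we have $\mathrm{CV}(h)=[A_h,B]$ and*

$$\mathrm{CD}(h)=\tau(A_h,B)=\alpha[A_h,B]+\|A_h\|_*^\alpha-R(A_h).\tag{2}$$

*The variables $X_1(t)$ and $X_2(t-h)$ are independent if and only if $\|A_h\|_*=0$.*

*Proof.* The variable $X_1(t)$ is the sum of $A_h(\mathbf X(t-h))$ and a term independent of $\mathbf X(t-h)$. Hence the spectral measure of the pair is the image of $\mu$ under $(A_h,B)$ plus a mass on the first axis. That mass contributes to neither measure of dependence. The integrand of $\tau$ vanishes on $\{B=0\}$, which gives (2). Finally, a stable pair is independent exactly when its spectral measure is carried by the axes [9, Section 2.3]. ∎

## 4. The fastest decay of the cross-codifference for AR(1) model with α-stable noise

For a sequence $u$ let $\operatorname{rate}(u)=\limsup_{h\to+\infty}|u(h)|^{1/h}$. For $d=2$ and real eigenvalues $0<|\lambda_2|\le|\lambda_1|<1$ we distinguish the cases in Table 1.

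**Table 1.** The cases and the corresponding optimal rates.

| Case | Eigenvalues | Further conditions | Minimum of $\operatorname{rate}(\mathrm{CD})$ |
|---|---|---|---|
| I | $\lambda_2\ne\lvert\lambda_1\rvert^\alpha$ | none | $\lvert\lambda_2\rvert$ |
| II | $\lambda_2=\lvert\lambda_1\rvert^\alpha$ | $\lambda_1>0,\ \alpha>3/2$, or $\lambda_1<0,\ \alpha>\sqrt2$ | $\lambda_1^2$ |
| III | $\lambda_2=\lvert\lambda_1\rvert^\alpha$ | $\lambda_1>0,\ \alpha<3/2$ | $0$ |
| IV | $\lambda_2=\lvert\lambda_1\rvert^\alpha$ | $\lambda_1>0,\ \alpha=3/2$ | $0$ |
| V | $\lambda_2=\lvert\lambda_1\rvert^\alpha$ | $\lambda_1<0,\ \alpha<\sqrt2$ | $0$ |

The first two lemmas give lower bounds and are proved in Appendix A. The first allows any dimension and complex eigenvalues.

**Lemma 4.1.** *Let $\Theta$ be invertible, and let $X_1(t)$ and $X_2(t-h)$ be dependent for some $h\ge0$. Then $\rho=\operatorname{rate}(\|A_h\|_*)$ is the modulus of an eigenvalue. So is $\operatorname{rate}(\mathrm{CV})$, unless $\mathrm{CV}(h)=0$ for all $h\ge0$. Moreover,*

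$$\operatorname{rate}(\mathrm{CD})=\max\{\operatorname{rate}(\mathrm{CV}),\rho^\alpha\},\tag{3}$$

*except possibly when $\rho^\alpha$ is an eigenvalue of $\Theta$ and $\operatorname{rate}(\mathrm{CV})=\rho^\alpha$.*

Since $\rho^\alpha<\rho$, for $d=2$ the exception requires real eigenvalues with $\rho=|\lambda_1|$ and $\lambda_2=|\lambda_1|^\alpha$.

**Lemma 4.2.** *In CASE II, if $\mathrm{CV}(h)\ne0$ for some $h\ge0$, then*

$$\limsup_{h\to+\infty}|\mathrm{CD}(h)|/\lambda_1^{2h}>0.$$

The next two lemmas are constructions, carried out in Appendices B and C.

**Lemma 4.3.** *For all $\alpha,\lambda_1,\lambda_2$ in CASES III–V there are a bidimensional model with these parameters and an integer $k$ such that*

$$\mathrm{CD}(h)=0\quad\text{and}\quad \mathrm{CV}(h)=-\lambda_2^{h+k}/\alpha\qquad\text{for all }h\ge0 .$$

**Lemma 4.4.** *For every $1<\alpha<2$ there is a three-dimensional model with invertible $\Theta$ such that, for all $t,s\in\mathbb Z$, the variables $X_1(t)$ and $X_2(s)$ are dependent and have zero codifference.*

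**Theorem 4.5.** *Fix $\alpha,\lambda_1,\lambda_2$ in one of CASES I–V. Among all bidimensional models with these parameters and with $\mathrm{CV}(h)\neq0$ for all $h\ge0$, the minimum of $\operatorname{rate}(\mathrm{CD})$ is attained and has the value given in Table 1. In CASES III–V it is attained with $\mathrm{CD}(h)=0$ for all $h\ge0$.*

*Proof.* In CASE I, Lemma 4.1 gives $\operatorname{rate}(\mathrm{CD})\ge\operatorname{rate}(\mathrm{CV})\ge|\lambda_2|$. For equality, take $\Theta=\operatorname{diag}(\lambda_2,\lambda_1)$ and let $\Gamma$ be the unit atom at $(1,1)$. Then $\mathrm{CV}(h)=\lambda_2^h/(1-\lambda_2\lambda_1^{\langle\alpha-1\rangle})$ and $\rho=|\lambda_2|$, so (3) applies.

In CASE II the lower bound is Lemma 4.2, and the second system of Section 5 attains it. CASES III–V follow from Lemma 4.3. ∎

**Theorem 4.6.** *Let $1<\alpha<2$, and consider models with invertible $\Theta$, whose eigenvalues may be complex.*

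*a) There is a bidimensional model with $\mathrm{CD}(h)=0$ for all $h\ge0$, and with $X_1(t),X_2(t-h)$ dependent for some $h\ge0$, if and only if $\alpha\le3/2$.*

*b) Let $d=2$ and $|\lambda_2|\le|\lambda_1|$. If $X_1(t)$ and $X_2(s)$ are dependent for some $t,s$, then*

$$\limsup_{|h|\to\infty}|\mathrm{CD}(h)|^{1/|h|}\ge|\lambda_2|^\alpha .$$

*c) The smallest dimension in which $\mathrm{CD}(h)$ can vanish for all $h\in\mathbb Z$, while some pair $X_1(t),X_2(s)$ is dependent, is three.*

*Proof.* a) Existence is Lemma 4.3. Conversely, (3) fails for such a model. Hence the eigenvalues are real, $\lambda_2=|\lambda_1|^\alpha$ and $\operatorname{rate}(\mathrm{CV})>0$. Lemma 4.2 then excludes $\alpha>3/2$.

b) Suppose the bound fails. After exchanging the components if necessary, there is dependence at some lag $h\ge0$, and (3) fails. Thus $\rho=|\lambda_1|$ and $\operatorname{rate}(\mathrm{CV})=\lambda_2=|\lambda_1|^\alpha$.

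Choose non-zero forms with $U\Theta=\lambda_1U$ and $V\Theta=\lambda_2V$, and write $P_j=a_jU+b_jV$. The value of $\rho$ gives $a_1\ne0$ and $\|U\|_*>0$. The value of $\operatorname{rate}(\mathrm{CV})$ then gives $[U,P_2]=0$.

If $X_1(t)$ and $X_2(t)$ were independent, the part of $\mu$ on $\{P_2\ne0\}$ would be carried by the second axis. There $U$ is a multiple of $P_2$, so $[U,P_2]=0$ would force $\|U\|_*=0$. Hence there is dependence at lag $0$. The same argument with the components exchanged now gives $[U,P_1]=0$.

Since $0<\|P_j\|^\alpha=b_j[V,P_j]$, both $b_j$ are non-zero. The function $v\mapsto\|V+vU\|^\alpha$ is strictly convex, and its derivative $\alpha[U,V+vU]$ vanishes at $a_1/b_1$ and at $a_2/b_2$. These numbers must coincide, so $P_1$ and $P_2$ are proportional. This is a contradiction.

c) Combine b) with Lemma 4.4. ∎

## 5. Examples

The first system has a spectral measure with four atoms on the circle. Let $\alpha=3/2$ and

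$$\Theta=\begin{bmatrix}1/4&1/8\\0&1/8\end{bmatrix},$$

and let $\Gamma$ consist of unit atoms at $(0,1)$ and $(2,-1)$. With $U=P_1+P_2$ we have $A_h=4^{-h}U-8^{-h}B$. Summing geometric series gives

$$[U,B]=0,\qquad \|U\|_*^\alpha=16/7,\qquad \|B\|^\alpha=2/(1-8^{-3/2}).$$

Thus $\mathrm{CV}(h)=-8^{-h}\|B\|^\alpha\ne0$. By (2) and the estimate (4) in Appendix A,

$$\frac{\mathrm{CD}(h)}{\mathrm{CV}(h)}\longrightarrow\frac32-\frac87\big(1-8^{-3/2}\big)\approx0.408 .$$

So Theorem 4.3 a) of [3] needs an additional assumption. The constant called $D_1$ there is zero for this system.

For the second system take any $1<\alpha<2$ and $0<|\lambda|<1$. Step 1 of Appendix B, with $c=w=0$, gives a model $\mathbf Y$ with matrix $\operatorname{diag}(\lambda,|\lambda|^\alpha)$ for which $\|\cdot\|$ is the Euclidean norm. Put $X_1=Y_1-bY_2$ and $X_2=Y_2$, where $b\ne0$. With $x=\lambda^h$,

$$\mathrm{CV}(h)=-b|x|^\alpha,\qquad \mathrm{CD}(h)=(x^2+b^2|x|^{2\alpha})^{\alpha/2}+1-\big(x^2+(1+b|x|^\alpha)^2\big)^{\alpha/2}.$$

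The ratio tends to $\alpha-1/b$, which can be any real number other than $\alpha$. For $b=1/\alpha$ we get $\mathrm{CD}(h)=-\frac\alpha2x^2+O(|x|^{3\alpha-2})$. In CASE II we have $3\alpha-2>2$, so $\operatorname{rate}(\mathrm{CD})=\lambda^2$.

## 6. Conclusions

In the bidimensional model with invertible $\Theta$ and $1<\alpha<2$, the cross-codifference can have a smaller exponential rate than the cross-covariation only at the resonance $\lambda_2=|\lambda_1|^\alpha$. There, for $\lambda_1>0$, it can vanish at all lags $h\ge0$ despite non-zero cross-covariation exactly when $\alpha\le3/2$. For $\lambda_1<0$ the threshold is $\sqrt2$, and we have not decided the endpoint $\alpha=\sqrt2$.

These are worst-case results, and the noise laws in the constructions are specially tuned. They show that estimating $\alpha$ from the limit of the ratio, as proposed in [3], requires a restriction on the matrix or on the noise.

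## Appendix A: Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** For $v\in\mathbb R^d$, the function

$$\sum_{h\ge0}A_h(v)\xi^h=P_1\big((I-\xi\Theta)^{-1}v\big)$$

is rational and vanishes at infinity, and its poles are reciprocals of eigenvalues. So either $A_h(v)=0$ for all $h\ge0$, or the rate of this sequence is the modulus of an eigenvalue. This covers $\mathrm{CV}(h)$, with $v=\int zB^{\langle\alpha-1\rangle}d\mu$.

Take $\mu$ on the unit sphere, and let $E$ be the smallest subspace carrying its restriction to $\{B\ne0\}$. Then $\|\cdot\|_*$ is a norm on the forms restricted to $E$. It is equivalent to $\max_i|A(v_i)|$ for a basis $(v_i)$ of $E$, which proves the claim about $\rho$.

By the same equivalence, $|A|\le C\|A\|_*$ almost everywhere on $\{B\neq0\}$. Hence (1) and dominated convergence give, as $A\to0$,

$$R(A)\le C\|A\|_*^\alpha\int_{B\ne0}\min\big\{1,(\|A\|_*/|B|)^{2-\alpha}\big\}\,d\mu=o(1)\,\|A\|_*^\alpha.\tag{4}$$

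By (2), the sequence $S(h)=\mathrm{CD}(h)-\alpha\mathrm{CV}(h)$ is therefore eventually non-negative and has rate $\rho^\alpha$. If $\operatorname{rate}(\mathrm{CV})\ne\rho^\alpha$, then (3) follows at once.

Otherwise we use Pringsheim's theorem [1, Theorem IV.6]: a power series with non-negative coefficients and finite positive radius of convergence is singular at the positive real point of its circle of convergence. Thus $\sum S(h)\xi^h$ is singular at $\xi=\rho^{-\alpha}$. If $\rho^\alpha$ is not an eigenvalue, $\sum\mathrm{CV}(h)\xi^h$ is regular there. Then $\sum\mathrm{CD}(h)\xi^h$ has radius of convergence exactly $\rho^{-\alpha}$. ∎

**Proof of Lemma 4.2.** Write $P_1=U+V$ with $U\Theta=\lambda_1U$ and $V\Theta=\lambda_2V$. Put $x=\lambda_1^h$ and $u=x^{\langle\alpha-1\rangle}$. Then $A_h=x(U+uV)$, and (2) reads

$$\mathrm{CD}(h)=\alpha x[U,B]+|x|^\alpha\big(\alpha[V,B]+\|U+uV\|_*^\alpha\big)-R(A_h),$$

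where $R(A_h)=o(|x|^\alpha)$ by (4).

Suppose that $\mathrm{CD}(h)=o(x^2)$. Dividing by $x$, and then by $|x|^\alpha$, gives $[U,B]=0$ and $\|U\|_*^\alpha=-\alpha[V,B]$. The last number is non-zero because $\mathrm{CV}$ does not vanish identically. By Fatou's lemma,

$$\liminf_{h\to+\infty}\frac{R(A_h)}{x^2}\ge\binom\alpha2\int_{B\ne0}U^2|B|^{\alpha-2}d\mu>0 .$$

Let $D=\int_{B\neq0}VU^{\langle\alpha-1\rangle}d\mu$. By (1), $\|U+uV\|_*^\alpha\le\|U\|_*^\alpha+\alpha Du+C|u|^\alpha$. Hence, for some $c_0>0$ and all large $h$,

$$\mathrm{CD}(h)\le\alpha D\,x^{\langle2\alpha-1\rangle}+C|x|^{\alpha^2}-c_0x^2 .$$

The middle term is $o(x^2)$ because $\alpha>\sqrt2$. If $\lambda_1>0$, the first term is $o(x^2)$ because $\alpha>3/2$. If $\lambda_1<0$, it is non-positive for every second $h$. In both cases we contradict $\mathrm{CD}(h)=o(x^2)$. ∎

## Appendix B: Proof of Lemma 4.3

We first make the codifference small, and then remove the error at all large lags at once. For a function $m$ on $\mathbb R$ write $f_m(s)=\int|y-s|^\alpha m(y)\,dy$. The following tool uses the classical Fourier inversion of this transform (see [5] for the method).

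**Lemma B.1.** *Let $0<|\lambda|<1$, $0<\beta\le1$, $s_h/\lambda^h\to1$ and $\sum_h|e_h||\lambda|^{-h(\alpha+\beta)}<\infty$. There are numbers $\eta_k\to0$ such that, for every large $k$, some function $\chi$ satisfies*

$$|\chi(y)|\le\eta_k\min\{|y|^{\beta-1},|y|^{-\alpha-2}\},\qquad \int\chi=f_\chi(0)=f_\chi'(0)=0,$$

$$f_\chi(s_h)=e_h\ \text{ for }h\ge k,\qquad f_\chi(s)=0\ \text{ for }|s|\ge\eta_k .$$

*Proof.* Take a smooth $\varphi$ supported in $(|\lambda|^{1/2},|\lambda|^{-1/2})$ with $\varphi(1)=1$. Put

$$\psi_0(y)=\int\big(\varphi''(y)-\varphi''(y+z)\big)|z|^{-\alpha}dz .$$

This function is bounded, and two integrations by parts show that it is $O(|y|^{-\alpha-2})$ at infinity. Its Fourier transform is $-c_1|\xi|^{\alpha+1}\hat\varphi(\xi)$ with $c_1>0$. In particular, $\int\psi_0=0$.

For some $c_2>0$ we have $|z|^\alpha=c_2\int(1-\cos\xi z)|\xi|^{-\alpha-1}d\xi$. Fubini's theorem and Fourier inversion give $f_{\psi_0}=2\pi c_1c_2\varphi$. So a multiple $\psi$ of $\psi_0$ satisfies $f_\psi=\varphi$.

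Put $M(y)=\min\{|y|^{\beta-1},|y|^{-\alpha-2}\}$, so that $|\psi|\le CM$. Define

$$\chi(y)=\sum_{h\ge k}e_h|s_h|^{-\alpha-1}\psi(y/s_h).$$

When $|s_h|\le1$, the $h$-th term is bounded by $C|e_h||s_h|^{-\alpha-\beta}M(y)$. This gives the bound on $\chi$ and permits termwise integration. We obtain $\int\chi=0$, $f_\chi'(0)=-\alpha\int y^{\langle\alpha-1\rangle}\chi=0$, and

$$f_\chi(s)=\sum_{h\ge k}e_h\varphi(s/s_h).$$

For large $k$ we have $\varphi(s_j/s_h)=0$ whenever $j,h\ge k$ are distinct. The remaining claims follow. ∎

We also need a density of small mass with a prescribed singularity. For $K,\beta,\delta>0$ with $\gamma=\alpha+\beta<2$, put

$$\sigma(y)=\frac K{I_\beta}|y|^{\beta-1}\mathbf 1_{\{|y|<\delta\}},\qquad I_\beta=\int r(y,1)|y|^{\beta-1}dy .\tag{5}$$

By (1), $0<I_\beta<\infty$. Since $\sigma$ is even, $f_\sigma(s)-f_\sigma(0)=\int r(y,s)\sigma(y)dy$. Removing the indicator changes this integral by $O(s^2)$, again by (1). Scaling then gives

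$$f_\sigma(s)=f_\sigma(0)+K|s|^\gamma+O(s^2).\tag{6}$$

Now put $\lambda=\lambda_1$ and $\varepsilon=\lambda^{\langle\alpha-1\rangle}$, and choose constants as follows.

| Case | $c$ | $w$ | $b$ | $\gamma$ | $K$ |
|---|---|---|---|---|---|
| III | $3/4$ | $0$ | $1/\alpha$ | $2\alpha-1$ | $3/4$ |
| IV | $3/4$ | $0$ | $2/3$ | $5/2$ | $-31/96$ |
| V | $0$ | $1$ | $1/(2\alpha)$ | $\alpha^2$ | $b^\alpha$ |

In each case $\beta=\gamma-\alpha\in(0,1]$ and $b(1+w)=1/\alpha$. We write $x=\lambda^h$, and call a term *negligible* if it is $O(|x|^{\gamma+\eta})$ for some $\eta>0$.

**Step 1: the matrix and a base density.** Let $z_1,z_2$ be the coordinate forms and $V=z_2-cz_1$. Define the matrix $T$ by $z_1T=\lambda z_1$ and $VT=|\lambda|^\alpha V$. We consider measures $\mu$ consisting of a density $m(y)$ on the line $\{(1,y)\}$ and an atom of mass $w$ at $(0,1)$.

Since $T(1,y)=\lambda\,(1,c+\varepsilon(y-c))$, the matrix acts on densities by

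$$Tm(y)=|\lambda|\,m\big(c+(y-c)/\varepsilon\big).$$

The atom is present only when $c=0$, and then $T$ multiplies its mass by $|\lambda|^{\alpha^2}<1$. So Lemma 2.2 applies whenever $m\ge0$ and $m\ge Tm$.

Let $m_0$ be the multiple of $(1+y^2)^{-(\alpha+2)/2}$ with $f_{m_0}(0)=1$. It corresponds to the uniform measure on the circle, so $f_{m_0}(s)=(1+s^2)^{\alpha/2}$. We claim that

$$Tm_0\le|\lambda|^{1/2}m_0.\tag{7}$$

For $c=0$ this holds for every $\alpha$ and either sign of $\lambda$, because $m_0$ decreases in $|y|$. For $c=3/4$, put $y'=c+\varepsilon(y-c)$. Then

$$|(1,y')|\le\varepsilon|(1,y)|+\tfrac54(1-\varepsilon)\le\big(1+\tfrac{1-\varepsilon}4\big)|(1,y)|\le\varepsilon^{-1/4}|(1,y)| .$$

Hence $Tm_0/m_0\le\lambda^{1-(\alpha-1)(\alpha+2)/4}$, which is at most $\lambda^{1/2}$ for $\alpha\le3/2$.

**Step 2: the codifference of the base.** Let $A(x)=xz_1-b|x|^\alpha V$, so that $A(x)T=A(\lambda x)$. Put $\tilde x=x+bc|x|^\alpha$ and $f=f_m+w$. Since $\|z_2-sz_1\|^\alpha=f(s)$,

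$$\tau(A(x),z_2)=b^\alpha|x|^{\alpha^2}f(t_h)+f(0)-(1+b|x|^\alpha)^\alpha f(s_h),\tag{8}$$

where $t_h=\tilde x/(b|x|^\alpha)$ and $s_h=\tilde x/(1+b|x|^\alpha)$. Note that $|t_h|\sim|x|^{1-\alpha}/b$ and $s_h=x+O(|x|^\alpha)$.

For $m=m_0$ the expression (8) equals

$$(\tilde x^2+b^2|x|^{2\alpha})^{\alpha/2}+\Big[1-\big(\tilde x^2+(1+b|x|^\alpha)^2\big)^{\alpha/2}\Big]+w\Big[b^\alpha|x|^{\alpha^2}+1-(1+b|x|^\alpha)^\alpha\Big].$$

Its terms expand as follows.

- CASE III: $x^\alpha+\frac34x^{2\alpha-1}+O(x^{3\alpha-2})$ and $-x^\alpha+O(x^2)$.
- CASE IV: $x^{3/2}+\frac34x^2+\frac{41}{96}x^{5/2}+O(x^3)$ and $-x^{3/2}-\frac34x^2-\frac34x^{5/2}+O(x^3)$.
- CASE V: $|x|^\alpha+O(|x|^{3\alpha-2})$, then $-\frac12|x|^\alpha+O(x^2)$, and finally $b^\alpha|x|^{\alpha^2}-\frac12|x|^\alpha+O(x^2)$.

In each case the sum is $K|x|^\gamma$ plus a negligible term.

**Step 3: cancelling $K|x|^\gamma$.** Let $\delta>0$ be small. In CASES III and V take $\sigma$ from (5). In CASE IV take $\sigma=-\frac52K\,\mathbf 1_{(-\delta,0)}\ge0$, for which

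$$f_\sigma(s)=Ks^{5/2}-K(s+\delta)^{5/2}\qquad(s\ge0).$$

Put $\nu=\sigma+2\sum_{j\ge1}T^j\sigma$ in CASES III and IV. There, for small $\delta$ and $j\ge1$, the density $T^j\sigma$ is supported in $[c(1-\varepsilon)/2,c]$ and has mass $\lambda^{\alpha j}\int\sigma$. In CASE V put $\nu=\sigma$, and note that $T\sigma\le|\lambda|\sigma$. With $\theta=(1-|\lambda|^{1/2})/4$, in all three cases

$$\nu-T\nu\ge\theta(\sigma+T\sigma).\tag{9}$$

Consider the functions $1,\ y,\ y^2,\ |y|^\alpha,\ y^{\langle\alpha-1\rangle}$, and in CASE IV also $|y|^{-1/2}$. Their integrals against $\nu$ tend to $0$ as $\delta\to0$, and they are linearly independent on $[2,3]$. Inverting their Gram matrix gives a function $\omega$ supported in $[2,3]$ with the same integrals and with $\sup|\omega|\to0$. Fix $\delta$ so that $|\omega|\le\theta m_0$, and put $\zeta=\nu-\omega$.

The function $\zeta$ has compact support and vanishing moments of orders $0,1,2$. Thus $f_\zeta(t)=O(|t|^{\alpha-3})$ at infinity. Its contribution to the first term of (8) is $O(|x|^{4\alpha-3})$, which is negligible.

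Near $0$ the function $f_\zeta-f_\sigma$ is smooth. Also $f_\zeta(0)=f_\zeta'(0)=0$, and in CASE IV $f_\zeta''(0)=0$. Therefore $f_\zeta(s)=K|s|^\gamma+O(s^2)$ in CASES III and V, by (6). In CASE IV, $f_\zeta(s)=Ks^{5/2}+O(s^3)$ for $s>0$.

So $\zeta$ contributes $-K|x|^\gamma$ plus a negligible term to (8). The value $\tau_h$ of (8) for $m=m_0+\zeta$ is therefore negligible.

**Step 4: exact cancellation.** Apply Lemma B.1 with $e_h=\tau_h/(1+b|x|^\alpha)^\alpha$. Choose $k$ so large that $|\chi|\le\theta(m_0+\sigma)$ and $|t_h|>\eta_k$ for all $h\ge k$. For $m=m_0+\nu-\omega+\chi$, the expression (8) is then zero for all $h\ge k$.

The bounds on $\omega$ and $\chi$ give $m\ge0$. By (7) and (9),

$$m-Tm\ge4\theta m_0+\theta(\sigma+T\sigma)-\theta(m_0+Tm_0)-\theta(m_0+\sigma+Tm_0+T\sigma)\ge0 .$$

Let $\mathbf Y$ be the model with matrix $T$ given by Lemma 2.2, and put

$$X_1(t)=A(\lambda^k)(\mathbf Y(t)),\qquad X_2(t)=Y_2(t).$$

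This change of coordinates is invertible because $t_k\ne0$. For all $h\ge0$,

$$\mathrm{CD}(h)=\tau(A(\lambda^{h+k}),z_2)=0.$$

Finally, $[z_1,z_2]=-f'(0)/\alpha=0$ and $\|z_2\|^\alpha=f(0)=1+w$. Hence $\mathrm{CV}(h)=-b(1+w)|\lambda|^{\alpha(h+k)}=-\lambda_2^{h+k}/\alpha$. ∎

## Appendix C: Proof of Lemma 4.4

**Step 1: the matrix and a base measure.** Fix $\gamma$ with $\alpha<\gamma<\min\{2,2\alpha-1\}$. Put

$$a_2=2^{1/\alpha-1},\qquad a_3=(1-a_2^2)^{1/2},\qquad a_1=(\alpha a_2^2)^{1/\alpha},\qquad K=\alpha a_3^2 .$$

On $\mathbb R^3$ define the forms

$$U=a_1z_1,\quad V=a_2z_2,\quad W=a_3z_3-a_1z_1,\quad P=U+V+W,\quad B=U-V+W .$$

Let $\mu_0$ be the uniform measure on the sphere, normalized so that $\|\cdot\|$ is the Euclidean norm. Since $B$ has length one, $[A,B]$ is then the inner product of $A$ and $B$. Thus, under $\mu_0$,

$$[U,B]=0,\qquad \|U\|^\alpha=-\alpha[V,B],\qquad \alpha[W,B]=K,\qquad \tau(P,B)=0.\tag{10}$$

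For $0<\lambda<1$ define $T$ by $UT=\lambda U$, $VT=\lambda^\alpha V$ and $WT=\lambda^\gamma W$. The reflection $J:z_2\mapsto-z_2$ commutes with $T$ and exchanges $P$ and $B$.

The map $z\mapsto Tz/|Tz|$ of the sphere has Jacobian $\det T/|Tz|^3$. Consequently,

$$T\mu_0\le\frac{\|T\|_{\rm op}^{\alpha+3}}{\det T}\,\mu_0\le C\lambda^{2-\gamma}\mu_0,$$

with $C$ independent of $\lambda$. Fix $\lambda$ so small that $T\mu_0\le\mu_0/3$ and $\lambda^{\alpha-1}\le1/4$.

**Step 2: a singular part.** Let $p=(1/a_1,a_3,a_2)$ and $q=(0,0,1/a_3)$. The triple $(U,V,W)$ takes the value $(1,a_2a_3,a_2a_3-1)$ at $p$ and $(0,0,1)$ at $q$. Hence

$$B(p+yq)=y,\qquad P(p+yq)=y+2a_2a_3,\qquad Tq=\lambda^\gamma q,\qquad Jq=q.$$

Moreover, $P(T^jp)\ge\lambda^j/2$ and $B(T^jp)\ge\lambda^j/2$ for $j\ge1$.

For a density $m$, let $L_m$ be the sum of the images of $m(y)dy$ under $y\mapsto p+yq$ and $y\mapsto Jp+yq$. Take $m=\sigma+\delta m_0$, with $\sigma$ from (5) and $\beta=\gamma-\alpha$. Put

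$$\nu=L_m+2\sum_{j\ge1}T^jL_m .$$

Then $\int|z|^\alpha d\nu\to0$ as $\delta\to0$.

Let $\mathcal H$ be the span of the integrands of the five quantities in (10) and of their compositions with $J$. It is a finite-dimensional space of continuous, even, $\alpha$-homogeneous functions. There is a unique $g\in\mathcal H$ with $\int Gg\,d\mu_0=\int G\,d\nu$ for all $G\in\mathcal H$. By uniqueness, $g$ is $J$-invariant. Fix $\delta$ so small that $|g|\le1/2$ on the sphere.

The measure $\mu=(1-g)\mu_0+\nu$ is $J$-invariant, satisfies (10), and gives no mass to $\{B=0\}$.

**Step 3: approximate cancellation.** Let $x=\lambda^h$ and $A_h=PT^h=xU+x^\alpha V+x^\gamma W$. By (2) and (10),

$$\tau(A_h,B)=Kx^\gamma-R(A_h)+O(x^{2\alpha-1}).$$

Put $s_h=A_h(p)/(1-x^\gamma)=x+O(x^\alpha)$. Since $m$ is even, (6) shows that the line $\{p+yq\}$ contributes to $R(A_h)$ the amount

$$(1-x^\gamma)^\alpha f_m(s_h)-(1-\alpha x^\gamma)f_m(0)=Kx^\gamma+O(x^{2\alpha-1}+x^2).$$

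By (1), the rest of $\mu$ contributes $O(x^2)$, provided that it integrates $|z|^2|B|^{\alpha-2}$. This holds for $(1-g)\mu_0$ because $\alpha>1$.

The remaining lines are $z=T^j(p'+yq)$ with $p'\in\{p,Jp\}$ and $(j,p')\ne(0,p)$. On such a line $|z|\le C\lambda^j(1+|y|)$ and $B=\lambda^{\gamma j}(y-y_0)$, where $|y_0|\ge\min\{1/2,2a_2a_3\}$. The function $(1+|y|)^2m(y)$ is integrable, and it is bounded outside each neighbourhood of $0$. So the integral over this line is at most $C\lambda^{j(2-\gamma(2-\alpha))}$, which is summable in $j$.

It follows that $\tau(A_h,B)=O(x^{2\alpha-1}+x^2)$.

**Step 4: exact cancellation.** Apply Lemma B.1 with $e_h=\tau(A_h,B)/(1-x^\gamma)^\alpha$ for $h\ge1$, and put $\tilde\mu=\mu+L_\chi$. This changes $\|\ell\|^\alpha$ by $\Delta(\ell)+\Delta(\ell J)$, where

$$\Delta(\ell)=|\ell(q)|^\alpha f_\chi\big(-\ell(p)/\ell(q)\big).$$

If $\ell(q)=0$, then $\Delta(\ell)=0$ because $\int\chi=0$. This covers $\ell=\pm(P-B)$. For the other relevant forms, the argument of $f_\chi$:

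- equals $0$ for $B$, and $-2a_2a_3$ for $P=BJ$;
- tends to $-\infty$ for $A_h$ and $A_hJ$;
- tends to $-2a_2a_3$ for $(B-A_h)J$;
- equals $s_h$ for $B-A_h$.

For large $k$ and all $h\ge k$, only the last item gives a non-zero change. Thus, under $\tilde\mu$, we have $\tau(P,B)=0$ and $\tau(PT^h,B)=0$ for $h\ge k$. By $J$-invariance, also $\tau(BT^h,P)=0$ for $h\ge k$.

Take $k$ large enough that also $|\chi|\le m$. Then $\tilde\mu\ge\mu_0/2$, and

$$\tilde\mu-T\tilde\mu\ge\tfrac12\mu_0-\tfrac32T\mu_0+L_{m+\chi}+TL_{m-\chi}\ge0 .$$

Let $\mathbf Y$ be the model with matrix $T$ given by Lemma 2.2. The forms $P,B,U$ are linearly independent, so

$$\mathbf X(t)=\big(P(\mathbf Y(kt)),\,B(\mathbf Y(kt)),\,U(\mathbf Y(kt))\big)$$

is a model with eigenvalues $\lambda^k,\lambda^{\alpha k},\lambda^{\gamma k}$. It satisfies $\mathrm{CD}(h)=0$ for all $h\in\mathbb Z$.

A product of two non-zero forms is non-zero $\mu_0$-almost everywhere, and $\tilde\mu\ge\mu_0/2$. By Lemma 3.2, $X_1(t)$ and $X_2(s)$ are dependent for all $t,s$. ∎
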